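# Polynomial Reparameterization of Distribution Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Belkin and Sinha proved that finitely many moments identify the members of a *polynomial family*, one whose moments are polynomials in the parameters and determine the distribution. Truncation or a single ReLU can destroy the first property, and taking a cube can destroy the second. We ask which families become polynomial after a change of parameters.

We show that every *semi-algebraic family* does, with determinacy understood within the class. These families are the semi-algebraic images of densities $ae^{-V}$, where $a$ and $V$ are semi-algebraic and satisfy a boundedness condition. They include ReLU networks driven by Gaussian noise and polynomial energy models, together with their truncations, products and mixtures. The proof uses holonomic modules and subanalytic geometry.

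It follows that each such family is identified by a number of moments that depends only on the size of its description. No compactness, continuity or genericity is assumed. A single estimator built from these moments attains the parametric rate at every value of the parameter. The constant in this rate cannot be made uniform.

## 1 Introduction

The method of moments summarizes a sample by a short list of averages. It can recover a distribution only if some finite list separates the members of the model. For mixtures of $k$ Gaussians on the line, a count of sign changes shows that $4k-2$ moments suffice [17, 21]. Belkin and Sinha [2] found a general criterion. They call a family *polynomial* if

1. every moment is a polynomial in the parameters, and
2. every member is determined by its moments.

The Hilbert basis theorem then supplies a finite list, on which they base a learning algorithm.

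Both conditions are easily lost. The first fails for a truncated Gaussian, for a ReLU with a bias, and for the densities proportional to $e^{-x^4-\theta x^2}$. The second fails for the cube of a Gaussian [4].

The first condition, however, depends on the choice of parameters. The appendix of [2] uses this freedom to make the negative binomial family polynomial. The same device applies to a standard Gaussian conditioned on $(\theta,\infty)$. Its mean $M_1$ is a transcendental function of $\theta$, but
$$M_{k+1}=kM_{k-1}+\theta^kM_1,$$
so all moments are polynomials in the pair $(\theta,M_1)$. This suggests a question that we have not found in the literature: *which families become polynomial after a change of parameters?*

Several non-polynomial models have been studied individually. Lasserre and Putinar [18] recover a bounded domain with algebraic boundary from the moments of an exponential density on it. Bréhard, Joldes and Lasserre [8] extend the method to holonomic densities, and [26] treats truncated Gaussians. In these works the variable carrying the density is observed directly. Chen, Li, Li and Zhang [9] treat a hidden Gaussian passed through a smoothed polynomial map that is quadratic or of low rank.

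Three general arguments are also available, each with a limited range.

- The Noetherian property of analytic functions requires moments that are analytic on a compact parameter set. This excludes many degenerate parameter values.
- Counting sign changes requires a uniform bound on the crossings of two distribution functions. Such bounds follow from o-minimality when the potential $V$ is uniformly bounded [14], or when the distribution functions are Pfaffian. We know of none for general exponential integrals (compare the discussion in [12]).
- A differential equation of bounded size is not enough [1]. The Laguerre functions $L_k(x)e^{-x}$ satisfy second order equations with linear coefficients, yet their first $k$ moments on $(0,\infty)$ vanish.

We prove that every semi-algebraic family has a polynomial reparameterization, and that moments determine its members among all semi-algebraic laws. Hence finitely many moments identify every such family. Table 1 compares this with earlier results.

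| Author | Families | Remarks |
|---|---|---|
| Kalai–Moitra–Valiant [17], Moitra–Valiant [21] | Gaussian mixtures | explicit number of moments |
| Belkin–Sinha [2] | polynomial families | conditions 1 and 2 assumed |
| Lasserre–Putinar [18], Bréhard–Joldes–Lasserre [8] | exponential or holonomic densities on algebraic domains | observed directly |
| Chen–Li–Li–Zhang [9] | polynomial images of Gaussians | smoothed, efficient in high dimension |
| **This paper** | all semi-algebraic families | number of moments not explicit |

*Table 1: Some results on identification by finitely many moments.*

Our tools have earlier sources. The finiteness argument rests on Bernstein's theory of holonomic modules [5]. That theory also underlies the finiteness of master integrals in physics [25], the holonomic gradient method [22], and integration over semi-algebraic sets [23]. The determinacy argument is modeled on the relative Watson lemma of multisummability theory [20].

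**Outline of the paper.**

**Section 2.** We define semi-algebraic families and treat the two conditions in turn. Theorem 2.3 expresses all moments through finitely many of them, with a single denominator on each of finitely many pieces of the parameter set. Theorem 2.6 proves determinacy within the class.

**Section 3.** We deduce the main result, Theorem 3.1, and apply it to networks. We then construct the estimator and show that its guarantee cannot be uniform.

**Section 4** discusses limitations. The appendices contain examples and one technical proof.

## 2 Semi-algebraic Families

A function is semi-algebraic if its graph is a finite Boolean combination of sets given by polynomial inequalities. It need not be continuous. We use the standard facts about such functions from [7]. It is convenient to allow signed measures.

**Definition 2.1 (Semi-algebraic family).** Let $\Theta\subset\mathbb R^m$ be semi-algebraic. Let $a$, $V$ and $f$ be semi-algebraic functions on $\Theta\times\mathbb R^n$ with values in $\mathbb R$, $[0,\infty)$ and $\mathbb R^l$ respectively. Assume that for every $\theta$ and $r$, the quantities $z$, $a_\theta(z)$ and $f_\theta(z)$ are bounded on
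$$\{z: a_\theta(z)\ne0,\ V_\theta(z)\le r\}.$$
Let $\nu_\theta$ be the image of $a_\theta(z)e^{-V_\theta(z)}dz$ under $f_\theta$. We call $(\nu_\theta)$ a *semi-algebraic family of measures*. If $a\ge0$ and no $\nu_\theta$ is zero, the laws $p_\theta=\nu_\theta/\nu_\theta(\mathbb R^l)$ form a *semi-algebraic family of distributions*.

The best bound in the definition is a semi-algebraic function of $(\theta,r)$, nondecreasing in $r$. It therefore grows polynomially in $r$, with an exponent independent of $\theta$. So there are $D\ge1$ and a semi-algebraic function $c$ such that
$$\|z\|+|a_\theta(z)|+\|f_\theta(z)\|\le c(\theta)(1+V_\theta(z))^D\quad\text{whenever }a_\theta(z)\neq0. \tag{1}$$
In particular all moments exist. We write
$$I_\alpha(\theta)=\int x^\alpha\,d\nu_\theta,\qquad M_\alpha(\theta)=\int x^\alpha\,dp_\theta=\frac{I_\alpha(\theta)}{I_0(\theta)}.$$

**Lemma 2.2.** *If $\nu_\theta$ and $\nu'_\omega$ are semi-algebraic families of measures, then so are the following:*

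*(a) $w\nu_\theta+w'\nu'_\omega$, with $w,w'\in\mathbb R$ as further parameters;*

*(b) $\nu_\theta\otimes\nu'_\omega$;*

*(c) the images of $\nu_\theta$ under a semi-algebraic family of locally bounded maps;*

*(d) $be^{-W}\nu_\theta$, where $b$ and $W$ range over semi-algebraic families, $b$ is locally bounded and $W\ge0$.*

*Proof.* For (a), equalize the latent dimensions by adding coordinates uniform on $(0,1)$. Then add one more coordinate, using the first family when it lies in $(0,1)$ and the second when it lies in $(1,2)$. For (b), multiply the amplitudes and add the potentials. For (c), compose with $f$. For (d), use $a\cdot(b\circ f)$ and $V+W\circ f$. ∎

Thus the class is closed under mixtures, products, nonlinear maps and conditioning on semi-algebraic events. Examples are listed in Appendix A.

### 2.1 Polynomial Reparameterization

**Theorem 2.3.** *Let $(\nu_\theta)$ be a semi-algebraic family of measures. There are an integer $N$, a finite partition of $\Theta$ into semi-algebraic analytic manifolds $\Theta_j$, and polynomials $h_j$ without zeros on $\Theta_j$, with the following property. On $\Theta_j$ every $I_\alpha$ is analytic, and*
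$$I_\alpha=\sum_{|\beta|\le N}c^j_{\alpha\beta}\,I_\beta\qquad\text{for some }c^j_{\alpha\beta}\in\mathbb R[\theta,1/h_j]. \tag{2}$$

The essential point is that $h_j$ does not depend on $\alpha$. A recurrence for the moments could introduce a new denominator at each step, and so leave infinitely many exceptional hypersurfaces.

Let $A_d$ be the algebra of differential operators in $d$ variables with complex polynomial coefficients. Let $B_j\subset A_d$ be spanned by the products of at most $j$ variables and derivatives. A module $A_du$ is *holonomic* if $\dim B_ju=O(j^d)$, and the definition for several generators is analogous. Quotients of holonomic modules are holonomic. We use two further standard facts.

* **(H1)** If $\mathcal M$ is holonomic in the variables $(\theta,y)$, then $\mathcal M/\sum_i\partial_{y_i}\mathcal M$ is holonomic in the variables $\theta$ ([5]; [16, Theorem 3.2.3]).
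* **(H2)** If $\mathcal L$ is holonomic in the variables $\theta$, there is a polynomial $h\ne0$ such that $\mathcal L[1/h]$ is finitely generated over $\mathbb C[\theta,1/h]$ ([16, Proposition 3.1.6]).

Replacing $h$ by $h\bar h$, we may take $h$ real in (H2).

**Proposition 2.4.** *Let $U\subset\mathbb R^m$ be open and semi-algebraic, and let $T\subset U\times\mathbb R^k$ be semi-algebraic. Denote by $r$ the last coordinate of $y\in\mathbb R^k$. Suppose that $r\ge0$ and $\|y\|\le c(\theta)(1+r)^D$ on $T$, with $c$ semi-algebraic. Then there is a polynomial $h\ne0$ such that on $U\cap\{h\ne0\}$ the functions*
$$J_\gamma(\theta)=\int_{T_\theta}y^\gamma e^{-r}\,dy,\qquad\gamma\in\mathbb N^k,$$
*are analytic and span a finitely generated module over $\mathbb R[\theta,1/h]$.*

*Proof.* Let $g(\theta,y)$ be the square of the product of the nonzero polynomials in a description of $T$. Then $1_T$ is locally constant where $g\neq0$. Choose a polynomial $h_0\ne0$ such that on $U'=U\cap\{h_0\neq0\}$ the function $c$ is continuous and $g(\theta,\cdot)\not\equiv0$. By dominated convergence, every $J_\gamma$ is continuous on $U'$.

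*Step 1: a holonomic module.* Put $d=m+k$ and $u=1_Te^{-r}$. The distributions $u_\lambda=g^\lambda u$ on $\mathbb R^d$ depend holomorphically on $\lambda$ for $\operatorname{Re}\lambda>0$, and tend to $u$ as $\lambda\downarrow0$. For real $\lambda>j$ the function $u_\lambda$ is of class $C^j$, and differentiation gives
$$B_ju_\lambda\subset\{q\,u_{\lambda-j}:\ q\text{ a polynomial},\ \deg q\le j(\deg g+1)\}.$$
Hence $\dim B_ju_\lambda\le Cj^d$ for $j\ge1$, with $C$ independent of $j$ and $\lambda$.

This bound says that all determinants $\det\langle P_iu_\lambda,\varphi_{i'}\rangle$ of size greater than $Cj^d$ vanish, where $P_i\in B_j$ and the $\varphi_{i'}$ are test functions. The determinants are holomorphic in $\lambda$, so they vanish for all $\lambda>0$ and in the limit $\lambda=0$. Thus $\mathcal M=A_du$ is holonomic.

*Step 2: integration.* To $Pu\in\mathcal M$ associate the distribution on $U'$ given by
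$$\varphi\longmapsto\int u\,P^*\varphi\,d\theta\,dy,\qquad\varphi=\varphi(\theta)\in C_c^\infty(U'),$$
where $P^*$ is the formal transpose. The integral converges absolutely by the growth hypothesis. It equals $\lim_{R\to\infty}\langle Pu,\varphi(\theta)\chi(y/R)\rangle$ for a cutoff $\chi$ equal to $1$ near the origin, so it depends only on $Pu$.

This map is $A_m$-linear, kills each $\partial_{y_i}\mathcal M$, and sends $y^\gamma u$ to $J_\gamma$. By (H1), its image $\mathcal L$ is a holonomic $A_m$-module containing all the $J_\gamma$.

*Step 3: finite generation.* Take $h$ from (H2), and multiply it by $h_0$. On $U\cap\{h\ne0\}$, the elements of $\mathcal L$ span a finitely generated module $\mathcal L'$ over $\mathbb C[\theta,1/h]$. This ring is Noetherian, so the submodule spanned by the $J_\gamma$ is generated by finitely many of them. The resulting relations hold pointwise, because the $J_\gamma$ are continuous. Taking real parts makes their coefficients real.

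Finally, $\mathcal L'$ is stable under differentiation. A column $v$ of its generators therefore satisfies $\Delta v=Ev$ for a matrix $E$ over $\mathbb C[\theta,1/h]$. Distributional solutions of an elliptic system with analytic coefficients are analytic, so every $J_\gamma$ is analytic. ∎

*Proof of Theorem 2.3.* We use induction on $\dim\Theta$. The statement is trivial for a finite set. By analytic cell decomposition, $\Theta$ is a finite disjoint union of cells, each mapped by a coordinate projection analytically and diffeomorphically onto an open set. Treating one cell at a time, we may assume that $\Theta$ is open. It then suffices to prove the claim outside the zero set of a nonzero polynomial, since the induction hypothesis covers that set.

In the integral $I_\alpha=\int f^\alpha ae^{-V}dz$, substitute
$$a=\int_0^a dw,\qquad e^{-V}=\int_V^\infty e^{-r}dr,\qquad f_i^{\alpha_i}=\alpha_i\int_0^{f_i}t_i^{\alpha_i-1}dt_i\quad(\alpha_i>0).$$
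Split the domain according to the signs of $a$ and of the $f_i$. This writes $I_\alpha$ as a linear combination, with constant coefficients, of integrals $J_\gamma$ in the variables $y=(z,w,t,r)$.

The sets $T$ that occur depend only on the signs and on the support of $\alpha$, so there are finitely many. By (1) they satisfy the hypothesis of Proposition 2.4. Let $h$ be the product of the resulting polynomials. All $I_\alpha$ lie in one finitely generated $\mathbb R[\theta,1/h]$-module of analytic functions. The submodule that they span is therefore generated by finitely many of them. ∎

**Corollary 2.5.** *For every semi-algebraic family of distributions there is an injective map $\eta:\Theta\to\mathbb R^{m'}$ such that each moment of $p_\theta$ is a polynomial in $\eta(\theta)$.*

*Proof.* Let $v_j$ equal $1/h_j$ on $\Theta_j$ and $0$ elsewhere, and put
$$\eta=\big(\theta,\ (v_j)_j,\ (M_\beta)_{|\beta|\le N}\big).$$
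Divide (2) by $I_0$, multiply by $h_jv_j=1_{\Theta_j}$, and sum over $j$. ∎

Not every family admits such a map. Appendix A shows that the Weibull family, which [2] lists as non-polynomial, remains so in every parameterization.

### 2.2 Determinacy

Semi-algebraic laws can have tails as heavy as $\exp(-|x|^\epsilon)$, so the classical determinacy criteria do not apply. Nevertheless, the moments cannot confuse two members of the class.

**Theorem 2.6.** *If $\nu$ belongs to a semi-algebraic family of measures and all its moments vanish, then $\nu=0$.*

A finite signed measure vanishes if all its one-dimensional projections do, so we may assume $l=1$. We drop $\theta$ from the notation and put
$$\sigma(r,t)=\int_{V\le r}a(z)\big(1_{0<t<f(z)}-1_{f(z)<t<0}\big)dz,\qquad H(t)=\int_0^\infty e^{-r}\sigma(r,t)\,dr.$$
By (1), after enlarging $D$,
$$|\sigma(r,t)|\le C(1+r)^D,\qquad \sigma(r,t)=0\ \text{ for }|t|>C(1+r)^D. \tag{3}$$
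We have $H(t)=\nu((t,\infty))$ for $t>0$ and $H(t)=-\nu((-\infty,t))$ for $t<0$. Hence all moments of $H$ vanish. Since $\nu(\mathbb R)=0$, it suffices to show that $H=0$ almost everywhere.

We will prove that the Cauchy transform of $H$ decays arbitrarily fast. To do so we move $r$ along a logarithmic spiral, and use the fact that the mass of $\sigma(r,\cdot)$ then stays near spirals of the same slope. For real $\tau$ and complex $t\neq0$, define
$$\arg_\tau t=\arg t-\tau\log|t|\ \in\ \mathbb R/\pi\mathbb Z,$$
and let $|\arg_\tau t|$ be its distance to zero. Note that $\arg_\tau$ takes products to sums.

**Lemma 2.7.** *There are constants $r_1\ge2$, $C>0$ and $0<\tau_0\le1$, a finite disjoint union $\Omega$ of copies of $(0,1)$, and continuous functions $t(r,u)$ and $m(r,u)$, $u\in\Omega$, holomorphic in $r$ near $\Sigma=\{|r|\ge r_1,\ \operatorname{Re}r\ge0\}$, with the following properties.*

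*(a) For real $r\ge r_1$, the value $t(r,u)$ is real, and for all bounded measurable $g$,*
$$\int\sigma(r,t)g(t)\,dt=\int_\Omega m(r,u)\,g(t(r,u))\,du.$$

*(b) On $\Sigma\times\Omega$ we have $|m(r,u)|\le\rho(u)|r|^C$, with $\rho$ integrable.*

*(c) Let $|\tau|\le\tau_0$ and $r=r_1e^{(1+i\tau)x}$, where $x\ge0$ and $|\tau x|\le\pi/2$. Then for each $u$, either $|t(r,u)|\le C$ or $|\arg_\tau t(r,u)|\le\frac14$.*

The proof is in Appendix B. We also need a form of the Phragmén–Lindelöf principle.

**Lemma 2.8.** *Let $G$ be continuous on $\operatorname{Re}\xi\ge\xi_0$, holomorphic inside, and bounded by $1$. If $\lambda>0$ and $G(\xi)=O(e^{-\lambda\xi})$ on the real axis, then $|G(\xi)|\le e^{-\lambda(\xi-\xi_0)}$ for real $\xi\ge\xi_0$.*

*Proof.* The function $G(\xi)e^{\lambda(\xi-\xi_0)}$ has exponential type and is bounded on the sides of the two quadrants that make up the half-plane. It is therefore bounded in both. A bounded function in a half-plane is bounded by its supremum on the boundary line, which here is at most $1$. ∎

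*Proof of Theorem 2.6.* For $\operatorname{Re}y>0$ let
$$S(y)=\int\frac{H(t)}{iy-t}\,dt.$$
Let $\kappa^*$ be the supremum of those $\kappa$ for which $|S(y)|\le\exp(-y^\kappa)$ for all large real $y$.

**Step 1: $\kappa^*>0$.** By (3), $|H(t)|\le C\exp(-c|t|^{1/D})$. Hence $\int|t|^k|H|\,dt\le(Ck^D)^k$ for $k\ge1$. Since the moments of $H$ vanish, for real $y\ge1$ we have
$$|S(y)|=y^{-k}\left|\int\frac{t^kH(t)}{iy-t}\,dt\right|\le\left(\frac{Ck^D}{y}\right)^k.$$
Taking $k=\lfloor(y/eC)^{1/D}\rfloor$ gives $\kappa^*\ge1/D$.

**Step 2: continuation of a truncated transform.** Fix $0<\kappa<\kappa^*$ and put $\delta=\kappa^2/8$. Let $b$ be large, and let $\zeta$ range over the half-strip
$$\operatorname{Re}\zeta\ge b/\delta,\qquad|\operatorname{Im}\zeta|\le\pi/(2\kappa).$$
The path $\Gamma_\zeta$ given by $r=r_1e^{x(\kappa\zeta+b)}$, $0\le x\le1$, lies in $\Sigma$. Define
$$S_b(\zeta)=\int_0^{r_1}e^{-r}\int\frac{\sigma(r,t)}{ie^\zeta-t}\,dt\,dr+\int_{\Gamma_\zeta}e^{-r}\int_\Omega\frac{m(r,u)}{ie^\zeta-t(r,u)}\,du\,dr.$$

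We claim that all denominators have modulus at least $1$. This is clear where $t$ is bounded, since $|e^\zeta|\ge e^{b/\delta}$. For the remaining points, note that $\Gamma_\zeta$ is a spiral of slope
$$\tau=\frac{\kappa\operatorname{Im}\zeta}{\kappa\operatorname{Re}\zeta+b},\qquad|\tau|\le\frac{\pi}{2b}\le\tau_0.$$
Moreover,
$$|\arg_\tau e^\zeta|\le\frac{b\,|\operatorname{Im}\zeta|}{\kappa\operatorname{Re}\zeta+b}\le\frac{\pi\delta}{2\kappa^2}<\frac14.$$
By Lemma 2.7(c), the ratio $v=t(r,u)/(ie^\zeta)$ satisfies $|\arg_\tau v|\ge\frac\pi2-\frac12>1$. On the other hand, $|v-1|\le\frac14$ would give $|\log v|\le\frac13$ and $|\arg_\tau v|\le\frac23$. So the denominator has modulus at least $|e^\zeta|/4\ge1$, as claimed.

Thus $S_b$ is continuous on the half-strip and holomorphic inside. Put $\xi=e^{\kappa\zeta}$. On $\Gamma_\zeta$ we have $|e^{-r}|\le1$, and both $|r|$ and the length of the path are at most $2r_1e^b|\xi|$. Also $e^b\le|\xi|^{\delta/\kappa}$. By Lemma 2.7(b),
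$$|S_b|\le|\xi|^{C'}, \tag{4}$$
with $C'$ independent of $b$. In the variable $\xi$, the half-strip contains the half-plane $\operatorname{Re}\xi\ge\xi_0$, where $\xi_0=e^{\kappa b/\delta}$.

**Step 3: improving the decay.** For real $\zeta$ and $y=e^\zeta$, Lemma 2.7(a) shows that $S_b(\zeta)$ is the double integral defining $S(y)$, cut off at $r=r_1e^b\xi$. By (3) and $r_1\geq2$,
$$|S(y)-S_b(\zeta)|\le C\exp(-e^b\xi), \tag{5}$$
with $C$ independent of $b$.

Since $\kappa<\kappa^*$, the function $S$ decays faster than every exponential in $\xi=y^\kappa$. Hence $S_b=O(\exp(-e^b\xi))$ on the real axis, for each fixed $b$. By (4), Lemma 2.8 applies to $\xi^{-C'}S_b$. Evaluating at $\xi=2\xi_0$ and using (5), we obtain
$$|S(y)|\le(\xi^{C'}+C)\exp(-e^b\xi/2)\qquad\text{at }y=2^{1/\kappa}e^{b/\delta}.$$
At this point $e^b\xi=2^{-\delta/\kappa}y^{\kappa+\delta}$. As $b$ varies, $y$ takes all large values. Therefore $\kappa^*\ge\kappa+\kappa^2/8$ for every $0<\kappa<\kappa^*$, which forces $\kappa^*=\infty$.

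Finally, $S$ is bounded on $\operatorname{Re}y\ge1$. Lemma 2.8 now applies to a constant multiple of $S$ with every $\lambda$, so $S\equiv0$. The imaginary part of $S$ is a multiple of the Poisson integral of $H$, and hence $H=0$ almost everywhere. ∎

## 3 Finite Sets of Moments and Learning

The two theorems of Section 2 combine to give our main result.

**Theorem 3.1.** *(a) For every semi-algebraic family of measures there is an $N$ such that $\nu_\theta=0$ whenever $I_\alpha(\theta)=0$ for all $|\alpha|\le N$.*

*(b) For every semi-algebraic family of distributions there is an $N$ such that $p_\theta=p_\omega$ whenever $M_\alpha(\theta)=M_\alpha(\omega)$ for all $|\alpha|\le N$.*

*In both parts, $N$ can be chosen to depend only on $n$, $l$, and the number and degrees of the polynomials describing the graphs of $a_\theta$, $V_\theta$ and $f_\theta$.*

*Proof.* For (a), take $N$ from Theorem 2.3. By (2), all moments of $\nu_\theta$ vanish, and Theorem 2.6 applies.

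For (b), apply (a) to the family $\nu_\theta-w\nu_\omega$ with parameters $(\theta,\omega,w)$, at the point where $w=I_0(\theta)/I_0(\omega)$.

For the last assertion, regard the coefficients of the describing polynomials as parameters, together with an index for the finitely many Boolean combinations. By the Tarski–Seidenberg theorem, the values for which Definition 2.1 holds form a semi-algebraic set. So all measures with descriptions of a given size lie in a single family. ∎

### 3.1 Networks

By an *architecture* we mean a semi-algebraic family of locally bounded maps $\phi_\theta:\mathbb R^n\to\mathbb R^k$. It may combine affine layers, ReLU, threshold and polynomial activations, products, maxima, sorting and normalization. The weights need not be bounded. Let $G$ be a standard Gaussian vector in $\mathbb R^n$.

**Corollary 3.2.** *For every architecture there is an $N$, independent of $l$, with the following property. Consider the laws of $W\phi_\theta(G)+E$ on $\mathbb R^l$, where $W$ is any matrix and $E$ is any Gaussian vector independent of $G$. Two such laws coincide if their moments agree up to order $N$. The same holds for mixtures of a fixed number of such laws.*

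*Proof.* For all $l$, the one-dimensional projections lie in one semi-algebraic family, by Lemma 2.2. Apply Theorem 3.1(b) to that family, and then the Cramér–Wold theorem. ∎

The signed form of the theorem identifies functions as well as distributions.

**Corollary 3.3.** *For every real-valued architecture there is an $N$ such that the Hermite coefficients of $\phi_\theta$ of degree at most $N$ determine it almost everywhere within the architecture.*

*Proof.* Apply Theorem 3.1(a) with $a=\phi_\theta-\phi_\omega$, $V=\|z\|^2/2$ and $f(z)=z$. ∎

Adjoining the constant functions, we see that the information exponent [3], the lowest positive degree with a nonzero Hermite coefficient, is bounded over all members that are not almost everywhere constant. For indicator functions, the corollary is a Gaussian analogue of Chow's theorem [10] within the class of Boolean combinations of boundedly many polynomial inequalities of bounded degree.

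### 3.2 Learning Semi-algebraic Families

Following [2], let $\mathcal E(\theta)=\{\omega:p_\omega=p_\theta\}$. Let $\mathcal N(\theta,\epsilon)$ consist of those $\omega$ for which there are $\theta',\omega'\in\Theta$ with
$$p_{\theta'}=p_{\omega'},\qquad\|\theta-\theta'\|+\|\omega-\omega'\|<\epsilon.$$
It contains every parameter at distance less than $\epsilon$ from $\mathcal E(\theta)$.

**Theorem 3.4.** *Let $(p_\theta)$ be a semi-algebraic family of distributions, and take $N$ from Theorem 3.1(b). The estimators below use only the sample size $s$ and the empirical moments of order at most $N$.*

*(a) There is an estimator $\hat\theta$ such that for every $\theta\in\Theta$ there is a constant $C_\theta$ with*
$$\Pr\big[\operatorname{dist}(\hat\theta,\mathcal E(\theta))\ge\epsilon\big]\le\frac{C_\theta}{s\epsilon^2}\qquad(s\ge1,\ 0<\epsilon\le1).$$

*(b) Let $K$ be a finite union of compact subsets of the pieces $\Theta_j$ of Theorem 2.3. There are an estimator and a polynomial $P$ such that, for all $\theta\in K$, a sample of size $P(1/\epsilon,1/\delta)$ gives $\hat\theta\in\mathcal N(\theta,\epsilon)$ with probability at least $1-\delta$.*

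The distinction between pointwise and uniform rates is familiar for finite mixtures [15].

*Proof.* The map $F=(M_\alpha)_{|\alpha|\le N}$ is analytic on each $\Theta_j$, and its fibers are the sets $\mathcal E(\theta)$. Let $\hat F$ be the vector of empirical moments, and put $e=\|\hat F-F(\theta)\|$. Since all moments exist, $\mathbb Ee^2=O(1/s)$ and $\mathbb Ee^4=O(1/s^2)$.

(a) Each $\Theta_j$ is a countable union of analytic submanifolds on which the restriction of $F$ has constant rank. Indeed, in a connected chart the rank is maximal outside the zero set of an analytic function $\varphi\not\equiv0$. That zero set is covered by the hypersurfaces $\{\partial^\gamma\varphi=0,\ \nabla\partial^\gamma\varphi\ne0\}$, and we conclude by induction on the dimension.

By the rank theorem, $\Theta$ is therefore covered by compact coordinate cubes $K_1,K_2,\dots$, on each of which $F$ is a coordinate projection followed by a bi-Lipschitz embedding. In particular,
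$$\operatorname{dist}(\omega,\mathcal E(\theta))\le C_i\|F(\omega)-F(\theta)\|\qquad\text{if }\omega\in K_i\text{ and }F(\theta)\in F(K_i). \tag{6}$$

The estimator finds the first $i$ with $\operatorname{dist}(\hat F,F(K_i))\le s^{-1/4}$. It returns the lexicographically first minimizer of $\|F-\hat F\|$ on $K_i$. If there is no such $i$, it returns a fixed point of $\Theta$.

Let $i^*$ be the first index with $F(\theta)\in F(K_{i^*})$. The earlier compact sets $F(K_i)$ are at distance at least some $d>0$ from $F(\theta)$. If $e\le s^{-1/4}<d/2$, the estimator selects $i^*$, and $\|F(\hat\theta)-F(\theta)\|\le2e$. By (6), for large $s$ the failure probability is at most
$$\Pr[e>s^{-1/4}]+\Pr[2C_{i^*}e\ge\epsilon]=O\big(1/(s\epsilon^2)\big).$$
Enlarging the constant covers the remaining values of $s$.

(b) Let $\hat\theta$ minimize $\|F-\hat F\|$ on $K$, so that $\|F(\hat\theta)-F(\theta)\|\le2e$. Put $Z=\{(\theta',\omega'):F(\theta')=F(\omega')\}$. The Łojasiewicz inequality [6] bounds the modulus of an analytic function from below, locally, by a constant times a power of the distance to its zero set. Applied on the manifolds $\Theta_i\times\Theta_j$, it gives constants $C,t>0$ with
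$$\operatorname{dist}((\theta,\omega),Z)\le C\|F(\theta)-F(\omega)\|^t\qquad\text{on }K\times K.$$
The bound $\mathbb Ee^2=O(1/s)$ is uniform on $K$, so Chebyshev's inequality finishes the proof. ∎

For polynomial families, [2] obtains a single polynomial bound on a whole compact semi-algebraic parameter set. That statement does not extend to our class. This does not conflict with Corollary 2.5, because $\eta(\Theta)$ need not be semi-algebraic.

**Proposition 3.5.** *Let $G$ be a standard Gaussian variable. The laws of $\max(0,\theta G-1)$, $0\le\theta\le1$, form an identifiable semi-algebraic family. For $0<\epsilon\le\frac12$, an estimator with error less than $\epsilon$ with probability at least $3/4$ at every $\theta$ needs at least $\frac12e^{1/(8\epsilon^2)}$ samples.*

*Proof.* The probability of a positive value is $\Pr[G>1/\theta]$, which is strictly increasing in $\theta$. So the family is identifiable. The total variation distance between $p_0$ and $p_{2\epsilon}$ is $\Pr[G>1/(2\epsilon)]\le e^{-1/(8\epsilon^2)}$. The estimator distinguishes these two laws, so the sample size times this distance is at least $\frac12$. ∎

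## 4 Conclusion and Discussion

For semi-algebraic families, identification by finitely many moments requires neither of the two conditions defining a polynomial family. The first can be arranged by adjoining finitely many parameters, and the second holds automatically within the class.

The results have three limitations. The number $N$ is not explicit. Theorem 3.4 bounds the sample size and makes no claim about running time. Exponents, such as the shape of a Gamma distribution, must be fixed and rational.

We also leave open a quantitative form of Theorem 3.1. For a semi-algebraic family with uniformly bounded moments of each order, is the Wasserstein distance between two members at most a constant times a fixed power of the difference of their first $N$ moments? Proposition 3.5 concerns parameters and does not exclude this.

# Appendix

## A Examples and Non-examples

Table 2 lists some semi-algebraic families. Lemma 2.2 generates many more.

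| Family | $a$ | $V$ | $f$ |
|---|---|---|---|
| Gaussian conditioned on a semi-algebraic set $A$ | $1_A(\mu+Lz)$ | $\lVert z\rVert^2/2$ | $\mu+Lz$ |
| Uniform on a bounded semi-algebraic set $A$ | $1_A(z)$ | $0$ | $z$ |
| Laplace | $1$ | $\lvert z\rvert$ | $\mu+bz$ |
| Gamma with fixed shape $p/q$ | $z^{p-1}1_{z>0}$ | $\lvert z\rvert^q$ | $\beta z^q$ |
| Energy model with a coercive polynomial $P_\theta$ | $1$ | $P_\theta-\min P_\theta$ | $z$ |
| Generative network | $1$ | $\lVert z\rVert^2/2$ | $\phi_\theta(z)$ |
| Order statistics of a Gaussian vector | $1$ | $\lVert z\rVert^2/2$ | $\operatorname{sort}(\mu+Lz)$ |

*Table 2: Some semi-algebraic families.*

**Proposition A.1.** *The Weibull distributions with unit scale and shape ranging over a nondegenerate interval have no polynomial reparameterization.*

*Proof.* Let $x$ be the reciprocal of the shape, so that $M_j=\Gamma(1+jx)$. If all moments were polynomials in $m'$ parameters, any $m'+1$ of them would satisfy a nontrivial polynomial relation. Choose their orders $j$ to be distinct primes. By analyticity, the relation holds for all $x>0$.

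Stirling's formula gives
$$\log\prod_j\Gamma(1+jx)^{e_j}=\Big(\sum_j je_j\Big)(x\log x-x)+\Big(\sum_j je_j\log j\Big)x+O(\log x).$$
By unique factorization, the second coefficient determines the exponents $e_j$. Hence one monomial of the relation dominates all the others as $x\to\infty$, a contradiction. ∎

Theorem 2.6 fails if the amplitude is merely bounded, analytic and holonomic. In the spirit of [4], take
$$a(z)=\sin\big(\tfrac{\sqrt3}2z^2-\tfrac\pi6\big),\qquad V=z^2/2,\qquad f=z^3.$$
The odd moments vanish by symmetry. The moment of order $2k$ is a real multiple of $\operatorname{Im}\big(e^{-i\pi/6}(1-i\sqrt3)^{-3k-1/2}\big)=0$.

## B Proof of Lemma 2.7

Here *subanalytic* means globally subanalytic, which includes semi-algebraic. We use three published results, all of which are reviewed in [11].

* **Integration** [14, 13]. If a subanalytic function of $(r,t,z)$ is integrable in $z$ for all $(r,t)$, its integral is a polynomial in finitely many subanalytic functions and logarithms of positive subanalytic functions.
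* **Puiseux expansion.** A subanalytic function of one variable has a convergent Puiseux expansion at $+\infty$.
* **Preparation** [19, 24]. Let finitely many subanalytic functions be given on a subanalytic subset of the $(r,t)$-plane with bounded vertical fibers. The set has a finite partition into cells, whose open members have the form
$$t=c(r)\pm s,\qquad 0\le s_0(r)<s<s_1(r),$$
with $r$ in an interval. On an open cell, each given function is either zero or equal to
$$g(r)\,s^q\,U(\psi),\qquad\psi=\big(b(r),\ (s_0/s)^{1/p},\ (s/s_1)^{1/p}\big).$$
Here $c,s_0,s_1,g$ are subanalytic, $b$ is a bounded subanalytic vector function, $q$ is rational and $p$ is a positive integer. The function $U$ is analytic and has no zeros near the closure of the range of $\psi$.

**Step 1: parameterizing the cells.** By the integration theorem, $\sigma$ is a polynomial in the members of a finite list of subanalytic functions and in logarithms of positive members. Add the function $t$ to the list. Prepare the list separately on the regions $0<|t|<1$ and $1<|t|<C(1+r)^D$.

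For large $r$, the open cells with unbounded base cover the support of $\sigma(r,\cdot)$ up to finitely many points. On each such cell, $s_0$ is eventually positive or eventually zero. Parameterize its fibers by $u\in(0,1)$:
$$s=s_0^{1-u}s_1^u\quad\text{if }s_0>0,\qquad\qquad s=us_1\quad\text{if }s_0=0.$$
Let $\Omega$ have one copy of $(0,1)$ for each cell, and put $t=c\pm s$ and $m=\sigma\,\partial s/\partial u$. Property (a) is the change of variables formula.

**Step 2: complex values of $r$.** By their Puiseux expansions, all the functions of $r$ above extend holomorphically to large $|r|$ with $|\arg r|<2$. Each nonzero one has the form $c_0r^\gamma(1+o(1))$, with $c_0$ and $\gamma$ real. We claim that
$$\psi(r,u)-\psi(|r|,u)\to0\quad\text{as }|r|\to\infty,\text{ uniformly in }u\text{ and }\arg r. \tag{7}$$

This is clear for $b(r)$. If $s_0=0$, the last two coordinates of $\psi$ do not depend on $r$. If $s_0>0$, they have the form $Q(r)^v$ with $0\le v\le1$, where $Q=s_0/s_1=c_0r^{-\gamma}(1+o(1))$ and $\gamma\ge0$. Then
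$$|Q(r)^v-Q(|r|)^v|\le2\gamma\,v\,Q(|r|)^v+o(1).$$
The first term vanishes if $\gamma=0$. Otherwise it is at most $2\gamma/|\log Q(|r|)|$, which tends to zero. This proves (7).

Each $U$ extends holomorphically, without zeros, to a complex neighborhood of the compact closure of the real range of $\psi$. By (7), every nonzero function $\varphi$ on the list therefore extends holomorphically in $r$, in the form
$$\varphi(r,u)=\pm\,u^{e}\,r^{\mu(u)}\exp\lambda(r,u). \tag{8}$$
Here $\mu$ is real and bounded, $\lambda$ is bounded, and $\operatorname{Im}\lambda\to0$ uniformly as $|r|\to\infty$. The exponent $e$ is $0$ if $s_0>0$, and is $q$ if $s_0=0$. Formula (8) also continues the logarithms of the positive functions. This defines $t$, $\sigma$ and $m$ for complex $r$.

**Step 3: property (b).** If $s_0>0$, then $\partial s/\partial u=s\log(s_1/s_0)$, and (8) gives $|m|\le|r|^C$.

If $s_0=0$, the prepared form shows that $\sigma$ is a finite sum of terms
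$$u^q(\log u)^jF(r,u^{1/p}).$$
Each $F(r,v)$ is holomorphic and $O(|r|^C)$ for $v$ in a fixed complex neighborhood of $[0,1]$. Expanding these functions to a sufficiently high order at $v=0$, we get
$$\sigma=\sum_{q<0,\ j\ge0}c_{q,j}(r)\,u^q(\log u)^j+O\big(|r|^C(1+|\log u|)^C\big),$$
where the sum is finite and its coefficients are holomorphic.

For real $r$, the function $\sigma$ stays bounded as $u\to0$, by (3). Hence every $c_{q,j}$ vanishes for real $r$, and so identically. Since $\partial s/\partial u=s_1$, property (b) holds with $\rho=(1+|\log u|)^C$ after enlarging $C$.

**Step 4: property (c).** Apply (8) to $\varphi=t$. On a cell in the region $|t|<1$, it gives $|t(r,u)|\le C|t(|r|,u)|\le C$.

On a cell in the region $|t|>1$ we have $e=0$, because for fixed real $r$ the value $|t|$ is bounded above and away from zero as $u\to0$. Fix $r_1\ge2$ so large that all the preceding statements hold near $\Sigma$ and that $|\operatorname{Im}\lambda|\le\frac18$ there. For $r$ as in (c), we have $\arg r=\tau(\log|r|-\log r_1)$. Therefore
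$$\arg_\tau t(r,u)=\operatorname{Im}\lambda-\tau\big(\mu(u)\log r_1+\operatorname{Re}\lambda\big)\pmod\pi.$$
The expression in parentheses is bounded. For $\tau_0$ small enough, the right side has modulus at most $\frac14$ whenever $|\tau|\le\tau_0$. ∎
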